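# The Price of Lemmas in Regular Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esparza, Raskin and Welzel-Mohr verify a length-preserving regular transition system by intersecting all its inductive invariants of a given shape, such as CNF formulas with $b$ clauses. Each formula has to be inductive by itself. We allow formulas to be proved in $r$ rounds, each assuming the lemmas of the earlier rounds, and we ask what it costs to match the power of such proofs by *any* sound method.

We answer this for every fixed $r$ and every class of formulas obtained from a nontrivial finite-state interpreter by renaming letters position by position and weakening by a clause. There is a decidable dichotomy: a round costs one exponential if the interpreter is local, and two otherwise. Put $e=r$ or $e=2r$ accordingly. Some sound verifier in $(e-1)$-EXPSPACE accepts all instances provable in $r$ rounds, and every sound verifier that accepts them is $(e-1)$-EXPSPACE-hard. For some of these instances, every regular inductive invariant proving safety needs an automaton of $e$-fold exponential size. The case of one round and $b\ge2$ clauses confirms the EXPSPACE-completeness conjecture of Esparza, Raskin and Welzel-Mohr, and extends its lower bound to every stronger sound method.

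*Key words:* parameterized verification, regular model checking, relative induction, finite automata.

## 1. Introduction

Regular model checking (RMC) treats the configurations of a parameterized system as words. Finite automata describe the initial configurations, the unsafe configurations and the transition relation [BJNT00]. We only consider transitions that preserve length. Safety is undecidable even then, and most methods search for a regular inductive invariant that avoids the unsafe configurations.

Esparza, Raskin and Welzel-Mohr [ERW25] replace this search by a construction. They fix a shape of formulas and show that all inductive invariants of this shape together define a regular set. For single clauses the automaton has exponential size, and deciding whether it proves safety is PSPACE-complete. For $b$ clauses, and for any shape described by a finite-state *interpreter*, they obtain a doubly exponential automaton and an EXPSPACE upper bound. They conjecture EXPSPACE-completeness for all $b\geq 2$.

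Two larger questions lie behind this conjecture. The first concerns lemmas. In [ERW25] no invariant may assume another one, whereas safety proofs are usually built from auxiliary invariants. What happens if the construction is repeated, each round assuming everything proved before? The second concerns the meaning of a lower bound. A user wants to know that the system is safe, and any sound method that succeeds at least as often will do. Hardness of the exact provability problem does not rule out a method that is both stronger and cheaper. Proposition 7.4 shows that such methods sometimes exist.

In this paper we determine the cost of the cheapest sound method that matches $r$ rounds of lemmas. For CNF lemmas, with $b$ and $r$ fixed, the answer is as follows.

| Lemmas | Cheapest sound verifier | Smallest safe regular inductive invariant (worst case) |
|---|---|---|
| one clause | $(r-1)$-EXPSPACE | $r$-fold exponential |
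| $b\ge2$ clauses | $(2r-1)$-EXPSPACE | $2r$-fold exponential |

Our main result, Theorem 3.7, says that there are no other rows. It applies to every interpreter that rejects arbitrarily long words, provided that its formulas may rename letters at each position and may be weakened by a clause. CNF formulas with $b$ clauses are closed under both operations. The first row applies exactly to the *local* interpreters. Their formulas become single clauses once each position is annotated with boundedly many nearby letters and with the two ends of the word.

The lower bounds make no assumption on how a verifier works, so they apply equally to learning, widening and deduction. They also limit proofs written by hand: every sound and efficiently checkable proof system needs proofs of length $2^{n^{\Omega(1)}}$ for some instances of size $n$ that two-clause invariants prove safe.

To obtain these bounds we construct *checkers*. These are systems that can reach a final configuration when their input has a given property, and whose failure to do so is otherwise provable in few rounds. Checkers can call each other, and their numbers of rounds add up. A single subroutine gains two exponentials. It needs two rounds of clauses, but only one round of any non-local interpreter.

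**Related work.** The closest results are those of [ERW25] and of Czerner, Esparza, Krasotin and Welzel-Mohr [CEKW24]. The latter prove EXPSPACE-completeness of the one-round problem when the interpreter is part of the input. Both papers simulate Turing machines by actual runs, and our hardness result for one round of clauses is implicit in [ERW25]. Our upper bounds iterate the constructions of [ERW25]. The narrowing of a set of marked positions in Lemma 5.5 resembles the marking by residues in [CEKW24]. Our bounds on invariant size also apply to the output of learning algorithms such as [CHLR17].

Induction relative to earlier lemmas is classical [MP95], and its clausal form underlies IC3 [BM07, Bra11]. Frenkel, McMillan, Padon and Shoham [FMPS26] compare the power of incremental and monolithic proofs over a given set of predicates. In our setting, one round establishes infinitely many lemmas at once. Haase and Piórkowski [HP26] show that universal projection of automata costs two exponentials, which is a statement about the exact result of that operation. The nested counters of Section 6 are Stockmeyer's [Sto74]. Separating provable instances from false ones is the viewpoint of canonical pairs in proof complexity [Pud03], and the possibility that a larger class is easier to handle is familiar from learning theory [PV88].

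**Structure of the paper.** Section 2 fixes notation. Section 3 defines proofs with lemmas and states the main theorem, whose upper bounds are proved in Section 4. Section 5 develops checkers, and Section 6 uses them for the lower bounds. Section 7 draws consequences, and Section 8 concludes.

## 2. Preliminaries

**Words, boxes and clauses.** We write $[i,j]$ for an interval of integers, $x[j]$ for the $j$-th letter of $x$, and $x[i..j]$ for a factor. A tuple of words of equal length is identified with a word over the product alphabet, and its components are called *tracks*. A set of positions is a track over $\{0,1\}$.

A *box* of length $\ell$ is a set $X_1\times\dots\times X_\ell\subseteq\Sigma^\ell$. A *clause* is the complement of a box in $\Sigma^\ell$, that is, a disjunction of statements $x[j]=a$. The union of two clauses of the same length is a clause. A *$b$-formula* is an intersection of $b$ clauses of the same length. A *renaming* $h\colon\Sigma^\ell\to A^\ell$ is given by maps $h_1,\dots,h_\ell\colon\Sigma\to A$, with $h(x)[j]=h_j(x[j])$.

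**Transition systems.** A *system* $\mathcal S=(\Sigma,I,\leadsto)$ has a set $I\subseteq\Sigma^*$ of initial configurations and a relation $\leadsto$ between words of equal length. It is *regular* if $I$ and $\leadsto$ are given by nondeterministic finite automata (NFAs) over $\Sigma$ and $\Sigma\times\Sigma$. An *instance* is a regular system together with an NFA for a set $U$ of unsafe configurations. Its size is the length of its description, alphabet included.

An instance is *safe* if no element of $U$ is reachable from $I$. An *inductive invariant* is a superset of $I$ closed under $\leadsto$. It is *safe* if it is disjoint from $U$.

**Complexity.** Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPSPACE contains the problems decidable in space $\exp_j(n^{O(1)})$, so $0$-EXPSPACE is PSPACE. Hardness refers to polynomial-time many-one reductions.

We use the following result as a black box.

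**Theorem 2.1** ([ERW25, Section 5]). *For an instance of size $n$, let $J$ be the set of configurations $x$ that belong to every clause of length $|x|$ that contains $I\cap\Sigma^{|x|}$ and is closed under $\leadsto$. An NFA for $J$ can be constructed in time $2^{n^{O(1)}}$, and deciding $J\cap U=\emptyset$ is in PSPACE.*

## 3. Safety proofs with lemmas

### 3.1. Rounds of lemmas

A *class of formulas* $\mathcal K$ provides, for every alphabet $\Sigma$ and length $\ell$, a family of subsets of $\Sigma^\ell$, called formulas of length $\ell$.

**Definition 3.1.** Let $\mathcal S$ be a system, and put $\mathit{Inv}_0=\Sigma^*$. A formula $\varphi\in\mathcal K$ of length $\ell$ is a *lemma of round $r+1$* if

- $I\cap\Sigma^\ell\subseteq\varphi$, and
- $x\in\varphi\cap\mathit{Inv}_r$ and $x\leadsto y$ imply $y\in\varphi$.

The set $\mathit{Inv}_{r+1}$ contains the configurations that belong to all lemmas of round $r+1$ of their length. An instance is *$(\mathcal K,r)$-provable* if $\mathit{Inv}_r\cap U=\emptyset$.

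We write $\mathit{Inv}_r(\mathcal S)$ when the system matters. By induction, a lemma of one round is also a lemma of the next, and so $\mathit{Inv}_{r+1}\subseteq\mathit{Inv}_r$. It follows that every $\mathit{Inv}_r$ is an inductive invariant. Hence provable instances are safe.

**Example 3.2.** Let $\mathcal K$ be the class $\mathit{Cl}$ of clauses, and let $I=0^*$. For each length $\ell$, put $x_j=0^{j-1}10^{\ell-j}$, and let the only transitions be $x_j\leadsto x_{j+1}$. Then $x_j\in\mathit{Inv}_r$ iff $j>r$. Indeed, the clause $x\neq x_{r+1}$ is a lemma of round $r+1$. For $j>r+1$, a lemma of that round excluding $x_j$ would also exclude $x_{j-1}$. But every box containing these two words contains $0^\ell$. So every round makes progress.

We will change the representation of configurations twice. An *encoding* is an injective map $x\mapsto x^\circ$ on words such that $|x^\circ|=|y^\circ|$ iff $|x|=|y|$. We encode an instance by taking the images of $I$, $\leadsto$ and $U$. This does not affect safety, and the preimage of a safe inductive invariant is a safe inductive invariant.

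**Lemma 3.3.** *Suppose that for every formula $\varphi\subsetneq\Sigma^\ell$ of $\mathcal K$ there is a formula $\varphi^\circ\in\mathcal K^\circ$ of the encoded length such that $x\in\varphi\Leftrightarrow x^\circ\in\varphi^\circ$ for all $x\in\Sigma^\ell$. Then the encoding of a $(\mathcal K,r)$-provable instance is $(\mathcal K^\circ,r)$-provable.*

*Proof.* Let $\mathit{Inv}^\circ_r$ refer to the encoded system and to $\mathcal K^\circ$. We show by induction on $r$ that $x^\circ\in\mathit{Inv}^\circ_r$ implies $x\in\mathit{Inv}_r$. In the encoded system, all initial configurations and both ends of all transitions are encodings. So if $\varphi\neq\Sigma^\ell$ is a lemma of round $r+1$, then by the induction hypothesis $\varphi^\circ$ is one too. This proves the induction step. ∎

### 3.2. Interpreters

As in [ERW25], an *interpreter* is a complete deterministic automaton $\mathcal V$ over an alphabet $A\times\Gamma$. For $W\in\Gamma^\ell$, let $\mathit{Rej}(W)$ be the set of $a\in A^\ell$ such that $\mathcal V$ rejects $(a,W)$. We call $\mathcal V$ *nontrivial* if it rejects arbitrarily long words.

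A formula may choose how letters of $\Sigma$ are read as letters of $A$, and it may have a box as a hypothesis.

**Definition 3.4.** A *$\mathcal V$-formula* of length $\ell$ over $\Sigma$ is a set
$$\{x\in\Sigma^\ell \mid \text{if } x\in B \text{, then } \mathcal V \text{ accepts } (h(x),W)\},$$
where $B$ is a box, $h\colon\Sigma^\ell\to A^\ell$ is a renaming, and $W\in\Gamma^\ell$. We also write $\mathcal V$ for this class of formulas.

The complement of this formula in $\Sigma^\ell$ is $B\cap h^{-1}(\mathit{Rej}(W))$.

**Definition 3.5.** For $k\geq1$ and $c\in[0,\ell]$, let
$$\mathit{Win}_k(c)=\big([1,k]\cup[c-k+1,c]\cup[\ell-k+1,\ell]\big)\cap[1,\ell].$$
A set $E$ of words of length $\ell$ is *$k$-local* if, for every $c$ and all $x,y\in E$ that agree on $\mathit{Win}_k(c)$, the word $x[1..c]\,y[c+1..\ell]$ belongs to $E$. An interpreter is *$k$-local* if all sets $\mathit{Rej}(W)$ are, and *local* if it is $k$-local for some $k$.

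**Example 3.6.** Let $A=\{0,1\}^b$, let $\Gamma$ be a singleton, and let $\mathcal V_b$ accept iff each of the $b$ tracks contains a $1$. By distributivity, the $\mathcal V_b$-formulas are exactly the $b$-formulas. The interpreter $\mathcal V_1$ rejects one word of each length, so it is local.

For $b\geq2$, take the constant word with letter $(0,0,1,\dots,1)$ and two positions far from each other and from the ends. Setting the first track to $1$ at both positions gives a rejected word. So does setting the second track instead. Crossing these two words halfway between the positions gives an accepted word. Hence $\mathcal V_b$ is not local.

### 3.3. The main theorem

A *verifier* is a set of instances, namely those that it declares safe. It is *sound* if it contains only safe instances. It *subsumes* $(\mathcal K,r)$ if it contains all $(\mathcal K,r)$-provable instances.

**Theorem 3.7.** *Fix a nontrivial interpreter $\mathcal V$ and $r\geq1$. Let $e=r$ if $\mathcal V$ is local, and $e=2r$ otherwise.*

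1. *Some sound verifier in $(e-1)$-EXPSPACE subsumes $(\mathcal V,r)$. Every $(\mathcal V,r)$-provable instance of size $n$ has a safe inductive invariant recognized by an NFA with $\exp_e(n^{O(1)})$ states.*
2. *For every language in $(e-1)$-EXPSPACE, some polynomial-time map sends its members to $(\mathcal V,r)$-provable instances and all other words to unsafe instances. Hence every sound verifier that subsumes $(\mathcal V,r)$ is $(e-1)$-EXPSPACE-hard.*
3. *For all sufficiently large $n$, there is a $(\mathcal V,r)$-provable instance of size $n^{O(1)}$ such that every NFA recognizing a safe inductive invariant has at least $\exp_e(n)$ states.*

*Each reduction in (2), and the family in (3), uses one fixed alphabet. It is decidable whether an interpreter is local.*

## 4. Some verifier is in $(e-1)$-EXPSPACE

We first adapt the construction of [ERW25, Section 4] to one round of $\mathcal V$-formulas.

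**Lemma 4.1.** *Fix $\mathcal V$. For an instance of size $n$, an NFA for the complement of $\mathit{Inv}_1$ can be constructed in time $2^{O(n)}$.*

*Proof.* Write a formula as a word over $2^\Sigma\times A^\Sigma\times\Gamma$. Satisfaction is recognized by a deterministic automaton that runs $\mathcal V$ and remembers whether the box has been left.

An NFA with $O(n)$ states recognizes the formulas that are not lemmas of round $1$. It guesses an initial configuration outside the formula, or a transition leaving it. The subset construction gives an automaton for the lemmas. The required NFA reads a configuration and guesses a lemma that it violates. ∎

**Proposition 4.2.** *Fix $r\geq1$. Let $e=r$ if $\mathcal K=\mathit{Cl}$, and let $e=2r$ if $\mathcal K$ is any other class given by a fixed interpreter. An NFA for $\mathit{Inv}_r$ can be constructed in time $\exp_e(n^{O(1)})$, and $(\mathcal K,r)$-provability is in $(e-1)$-EXPSPACE.*

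*Proof.* For one round of clauses this is Theorem 2.1. For one round of an interpreter, complement the NFA of Lemma 4.1. Provability is the inclusion of $U$ in the language of that NFA, and inclusion of NFAs is decidable in space polynomial in their size.

By definition, $\mathit{Inv}_{r+1}$ is the set $\mathit{Inv}_1$ of the system that keeps only the transitions with source in $\mathit{Inv}_r$. Construct this system by a product of automata, and apply the one-round case to it. ∎

It remains to reduce local interpreters to clauses. Fix $k$. For $x\in\Sigma^\ell$, let $\tilde x$ be the word of length $\ell$ whose $c$-th letter is
$$\big(x[1..k],\; x[c-k..c],\; x[\ell-k+1..\ell]\big),$$
with a padding symbol for positions outside $[1,\ell]$.

**Lemma 4.3.** *For every nonempty $k$-local set $E\subseteq\Sigma^\ell$ there is a box $B_E$ such that $x\in E\Leftrightarrow\tilde x\in B_E$ for all $x\in\Sigma^\ell$.*

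*Proof.* The case $\ell=0$ is trivial. Otherwise, let the $c$-th factor of $B_E$ be $\{\tilde y[c]\mid y\in E\}$. Clearly $x\in E$ implies $\tilde x\in B_E$.

Conversely, suppose that for each $c$ some $y_c\in E$ satisfies $\tilde y_c[c]=\tilde x[c]$. We construct words $z_c\in E$ that agree with $x$ on $[1,c]$ and on the first and last $k$ positions. Take $z_1=y_1$. Both $z_c$ and $y_{c+1}$ agree with $x$ on $\mathit{Win}_k(c)$, so we can take $z_{c+1}=z_c[1..c]\,y_{c+1}[c+1..\ell]$. Finally $x=z_\ell\in E$. ∎

*Proof of Theorem 3.7(1).* If $\mathcal V$ is not local, use Proposition 4.2. If $\mathcal V$ is $k$-local, then so is every set $B\cap h^{-1}(\mathit{Rej}(W))$. By Lemmas 4.3 and 3.3, the encoding $x\mapsto\tilde x$ turns $(\mathcal V,r)$-provable instances into $(\mathit{Cl},r)$-provable ones.

Since $k$ is fixed, the pairs $(x,\tilde x)$ are recognized by an NFA of size polynomial in $|\Sigma|$. So the encoded instance can be computed in polynomial time. The verifier tests it for $(\mathit{Cl},r)$-provability, and the invariant is the preimage of its set $\mathit{Inv}_r$. Proposition 4.2 gives both bounds. ∎

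## 5. Checkers

We first prove the lower bounds for three particular classes. One is $\mathit{Cl}$. The other two are $\mathcal P_\wedge$ and $\mathcal P_\oplus$, where $\oplus$ is exclusive or. The class $\mathcal P_\odot$ contains the formulas
$$C\vee\big(p(x[i])\odot q(x[j])\big),$$
where $C$ is a clause, $i\neq j$, and $p,q\colon\Sigma\to\{0,1\}$. Section 6.3 shows that every non-local interpreter simulates one of these two classes.

Until then, fix one of the three classes $\mathcal K$. Put $\mu=1$ for $\mathit{Cl}$ and $\mu=2$ otherwise. All words are assumed to have length at least $2$, so $\mathcal K$ contains all clauses (take $p=q=0$).

Our plan for this section is as follows.

- We show how to transport lemmas from one system to another (Lemma 5.1).
- We define checkers and show how to combine them (Lemmas 5.3 and 5.4).
- We construct the subroutine that gains two exponentials in $2/\mu$ rounds (Lemma 5.5).

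**Lemma 5.1.** *Let $\mathcal S=(\Sigma,I,\leadsto)$ and $\mathcal S'=(\Sigma',I',\leadsto')$ be systems, not necessarily regular. Let $B\subseteq\Sigma'^\ell$ be a box, $g\colon\Sigma'^\ell\to\Sigma^\ell$ a renaming, and $c\geq0$. Suppose that:*

1. *$g(I'\cap B)\subseteq I$.*
2. *Whenever $x\leadsto' y$ with $x\in\mathit{Inv}_c(\mathcal S')$, $y\in B$ and $g(y)\notin I$, we have $x\in B$, and $g(x)=g(y)$ or $g(x)\leadsto g(y)$.*

*Then $g(B\cap\mathit{Inv}_{c+r}(\mathcal S'))\subseteq\mathit{Inv}_r(\mathcal S)$ for every $r\geq0$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Let $\varphi$ be a lemma of $\mathcal S$ of round $r+1$ and length $\ell$. The set
$$\varphi'=(\Sigma'^\ell\setminus B)\cup g^{-1}(\varphi)$$
belongs to $\mathcal K$. It suffices to show that it is a lemma of $\mathcal S'$ of round $c+r+1$.

By (1), $\varphi'$ contains the initial configurations of length $\ell$. Let $x\in\varphi'\cap\mathit{Inv}_{c+r}(\mathcal S')$ and $x\leadsto'y$. If $y\notin B$ or $g(y)\in I$, then $y\in\varphi'$. Otherwise (2) gives $x\in B$. So $g(x)\in\varphi$, and $g(x)\in\mathit{Inv}_r(\mathcal S)$ by the induction hypothesis. Since $g(y)$ is equal to $g(x)$ or a successor of it, we get $g(y)\in\varphi$. ∎

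Unless stated otherwise, we apply this lemma with $B=\Sigma'^\ell$ and $c=0$.

**Definition 5.2.** A *checker* is a system over an alphabet $\Delta\times\Omega$ together with a set $F$ of final configurations. The two tracks are the *input* and the *work track*, and transitions never change the input. It *checks $P\subseteq\Delta^*$ in $r$ rounds* if

- (C1) every word of $P$ is the input of a reachable final configuration, and
- (C2) the input of every configuration in $F\cap\mathit{Inv}_r$ belongs to $P$.

Consider a regular checker as an instance with $U=F$. It is unsafe if $P\neq\emptyset$, and $(\mathcal K,r)$-provable if $P=\emptyset$.

A *predicate* is a language over a fixed alphabet that depends on a parameter. In Section 6 the parameter will be a number in unary, possibly with the input of a Turing machine. A predicate is *simple* if an NFA for it can be computed from the parameter in polynomial time. It is *$r$-checkable* if the same holds for a regular checker that checks it in $r$ rounds, with a work alphabet independent of the parameter. An $r$-checkable predicate is also $(r+1)$-checkable.

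**Lemma 5.3.** *Simple predicates are $0$-checkable. The $r$-checkable predicates are closed under intersection, union, and images and preimages under letter-to-letter morphisms.*

*Proof.* For a simple predicate $P$, make all configurations initial, use no transitions, and declare final the configurations with input in $P$. In each of the following constructions, (C1) is immediate and (C2) follows from Lemma 5.1.

*Intersection.* Use two work tracks. A configuration is initial, or final, if it is so for both checkers. A transition moves one checker and leaves the other work track unchanged. Let $g$ delete either work track.

*Union.* Take the disjoint union of the work alphabets, and the unions of the initial sets, final sets and transition relations. For either checker, let $B$ contain the words over its alphabet, and let $g$ be the identity on $B$.

*Preimage under $\eta$.* On input $w$, behave as the given checker does on $\eta(w)$. Let $g(w,s)=(\eta(w),s)$.

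*Image under $\eta$.* On input $w'$, run the given checker, including its input $w$, on the work track. Final configurations must also satisfy $\eta(w)=w'$. Let $g$ delete $w'$. ∎

So conjunction, disjunction and existential quantification over tracks cost no rounds. Next we let one checker test the transitions of another.

**Lemma 5.4.** *Suppose that $P$ is checked in $r$ rounds by a checker $\mathcal S$ with a fixed work alphabet, not necessarily regular. Suppose that its initial and final sets are simple, and that*
$$\mathit{Step}=\{(w,s,s')\mid (w,s)\leadsto(w,s')\}$$
*is $c$-checkable. Then $P$ is $(c+r)$-checkable.*

*Proof.* Let $\mathcal S_1$ be the regular checker for $\mathit{Step}$. The new checker $\mathcal S'$ has *idle* configurations $(w,s)$ and *busy* configurations $(w,s,s',t)$, written over disjoint alphabets. Its initial and final configurations are those of $\mathcal S$, and so are idle. It has three kinds of transitions:

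- calls $(w,s)\leadsto'(w,s,s',t)$, where the target is initial in $\mathcal S_1$;
- the transitions of $\mathcal S_1$ between busy configurations;
- returns $(w,s,s',t)\leadsto'(w,s')$, where the source is final in $\mathcal S_1$.

This checker can be constructed in polynomial time. By (C1) for $\mathcal S_1$, it can simulate every transition of $\mathcal S$. Hence it satisfies (C1).

Apply Lemma 5.1 to $\mathcal S_1$ and $\mathcal S'$, with $B$ the busy configurations and $g$ the identity on $B$. It shows that busy configurations of $\mathit{Inv}_c(\mathcal S')$ belong to $\mathit{Inv}_c(\mathcal S_1)$. By (C2) for $\mathcal S_1$, every return with source in $\mathit{Inv}_c(\mathcal S')$ therefore satisfies $(w,s)\leadsto(w,s')$.

Now apply Lemma 5.1 to $\mathcal S$ and $\mathcal S'$, with offset $c$ and with $g$ keeping the tracks $(w,s)$. Its second condition holds because only returns change these tracks. So a final configuration in $\mathit{Inv}_{c+r}(\mathcal S')$ belongs to $\mathit{Inv}_r(\mathcal S)$, and its input is in $P$. ∎

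A set $K$ of positions *separates* two positions if it contains exactly one of them.

**Lemma 5.5.** *Let $\mathit{Adm}(w,K)$ be a $c$-checkable predicate, where $K$ is a set of positions. Then the following predicate is $(c+2/\mu)$-checkable:*

> $\mathit{Sep}(w,X,Y)$: *for all $i\in X$ and $j\in Y$, some $K$ with $\mathit{Adm}(w,K)$ separates $i$ and $j$.*

*Proof.* By Lemma 5.3 we may assume that the admissible sets $K$ are closed under complement. The work track holds two sets of positions: the set $Z$ still to be treated, and a set $M$ of marked positions. Consider the moves
$$
\begin{array}{lll}
\text{reset:} & (Z,M)\Rightarrow(Z,[1,\ell]), &\\
\text{narrow:} & (Z,M)\Rightarrow(Z,M\cap K) & \text{if } \mathit{Adm}(w,K),\\
\text{discharge:} & (Z,M)\Rightarrow(Z\setminus M,M) & \text{if } M\cap Y=\emptyset.
\end{array}
$$
A *start* configuration has $Z=X$ and $M=[1,\ell]$. An *end* configuration has $Z=\emptyset$. Both must also satisfy $X\cap Y=\emptyset$. These two sets of configurations are simple, and $\Rightarrow$ and its inverse are $c$-checkable by Lemma 5.3.

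If $\mathit{Sep}(w,X,Y)$ holds, the moves lead from the start to an end. For each $i\in X$, we reset, narrow for each $j\in Y$ by a set containing $i$ but not $j$, and discharge.

Now fix an input for which $\mathit{Sep}$ fails. If $X\cap Y\neq\emptyset$, it has neither start nor end configurations. Otherwise, fix distinct positions $i\in X$ and $j\in Y$ that no admissible set separates. Let $D$ be the clause saying that the input differs from the fixed one.

*The class $\mathit{Cl}$.* Use the moves as transitions, with start configurations initial and end configurations final. The clause
$$D\vee i\notin M\vee j\in M$$
is a lemma of round $1$, because narrowing cannot unmark $j$ and keep $i$ marked. Given this lemma, a discharge on the fixed input has $j\notin M$, and so $i\notin M$. Hence $D\vee i\in Z$ is a lemma of round $2$. It excludes all final configurations with the fixed input.

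*The classes $\mathcal P_\wedge$ and $\mathcal P_\oplus$.* Run the moves backwards, with end configurations initial and start configurations final. Consider the sets
$$
\begin{aligned}
E_\wedge&=\neg D\;\wedge\; i\in Z\;\wedge\;(i\in M\rightarrow j\in M),\\
E_\oplus&=\neg D\;\wedge\; i\in Z\;\wedge\;(i\in M\leftrightarrow j\in M).
\end{aligned}
$$
Both are closed under $\Rightarrow$. A reset marks both positions, narrowing treats them alike, and a discharge requires $j\notin M$ and hence $i\notin M$. Both sets contain the start configuration of the fixed input, and neither contains an end configuration. Their complements are
$$(D\vee i\notin Z)\vee(i\in M\wedge j\notin M)\qquad\text{and}\qquad(D\vee i\notin Z)\vee(i\in M\oplus j\in M).$$
These belong to $\mathcal P_\wedge$ and $\mathcal P_\oplus$, respectively. They are lemmas of round $1$ of the backward system, and they exclude its final configuration with the fixed input.

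In each case we have checked $\mathit{Sep}$ in $2/\mu$ rounds. Apply Lemma 5.4. ∎

## 6. Every verifier is $(e-1)$-EXPSPACE-hard

Fix $r\geq1$ and put $e=\mu r$. For a parameter $n\geq2$, let $t_i=\exp_i(n)$. Let $\rho(i)=\lceil i/\mu\rceil$, so that $\rho(e)=r$. We first show that $r$ rounds suffice to compare words of length $t_{e-1}$. We then derive the lower bounds for $\mathcal K$, and finally transfer them to interpreters.

### 6.1. Nested counters

A *frame* is a word $w$ whose tracks give sets $[1,\ell]=S_0\supseteq S_1\supseteq\dots\supseteq S_e\ni1$ and bit strings $d_0,\dots,d_{e-2}$. The set $S_i$ cuts the word into intervals, called *$i$-blocks*, each starting at an element of $S_i$. We identify an $i$-block with its first position. Its *children* are the $(i-1)$-blocks inside it.

For $i\leq e-2$, the *digit* of an $i$-block $x$ is $d_i[x]$. The *value* of a $0$-block $x$ is $(x-1)\bmod n$. For $1\leq i\leq e-1$, the value of an $i$-block is the binary number spelled by the digits of its children, least significant digit first.

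A frame is *$i$-correct* if, for all $j\in[1,i]$, the children of every $j$-block have the values $0,1,\dots,t_{j-1}-1$ in this order. A predicate is *checkable on $i$-correct frames* if it agrees with a checkable predicate on all inputs whose frame is $i$-correct.

Any set $G$ of positions cuts the word into *groups*, starting at the elements of $G\cup\{1\}$. For $i\in[0,e-1]$ and $H,X,Y\subseteq S_i$, define:

- $\mathit{Same}_i(w,H)$: all $i$-blocks in $H$ have the same value.
- $\mathit{Apart}_i(w,G,X,Y)$: no $x\in X$ and $y\in Y$ lie in the same group and have the same value as $i$-blocks.

**Lemma 6.1.** *On $i$-correct frames, $\mathit{Same}_i$ is $\rho(i)$-checkable and $\mathit{Apart}_i$ is $\rho(i+1)$-checkable.*

*Proof.* We use induction on $i$. The predicate $\mathit{Same}_0$ is simple: guess the value and count modulo $n$.

For $\mathit{Apart}_0$, the work track holds a set $Z$, initially $X$. Configurations with $Z=\emptyset$ are final. A transition removes one position $x$ from $Z$, provided that no $y\in Y$ in its group is congruent to $x$ modulo $n$. An NFA with $O(n^2)$ states tests this by guessing the residue of $x$. If $\mathit{Apart}_0$ holds, all positions can be removed. If it fails on some input, then some $x\in X$ can never be removed. The clause "the input is different, or $x\in Z$" is then a lemma of round $1$, and it excludes the final configurations with this input.

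Let $i\geq1$. Every $i$-block has exactly one child of each value below $t_{i-1}$. Two $i$-blocks have different values iff they have children of equal value with different digits. Thus $\mathit{Same}_i(w,H)$ is equivalent to $\mathit{Apart}_{i-1}(w,\emptyset,X,Y)$, where $X$ and $Y$ contain the children of blocks of $H$ with digit $0$ and $1$, respectively. The definition of $X$ and $Y$ is a simple predicate. So $\mathit{Same}_i$ is $\rho(i)$-checkable by Lemma 5.3.

For $\mathit{Apart}_i$, call $K$ admissible for $(w,G)$ if one of the following holds:

- $K$ is a union of groups;
- there is a set $H$ consisting of one child of every $i$-block, such that $\mathit{Same}_{i-1}(w,H)$ holds and $K$ is the set of $i$-blocks whose child in $H$ has digit $1$.

Two elements of $S_i$ are separated by an admissible set iff they lie in different groups or have different values. So $\mathit{Apart}_i$ agrees with the predicate $\mathit{Sep}$ of Lemma 5.5. Using the checkable version of $\mathit{Same}_{i-1}$ in the definition of admissibility, we need $\rho(i-1)+2/\mu=\rho(i+1)$ rounds. ∎

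Let $i\in[1,e]$, and let $f,f'$ be tracks over a fixed alphabet $\Lambda$. For an $i$-block $x$, let $f(x)$ be the word formed by the letters of $f$ at the children of $x$, and similarly for $f'$. For $N\subseteq S_i$, define:

- $\mathit{Link}_i(w,f,f',N)$: whenever $x\in N$ is directly followed by an $i$-block $x^+$, we have $f'(x)=f(x^+)$.

**Lemma 6.2.** *For $i\in[1,e]$, the predicate $\mathit{Link}_i$ is $\rho(i)$-checkable on $i$-correct frames, and the set of $i$-correct frames is $\rho(i-1)$-checkable.*

*Proof.* Number the $i$-blocks from left to right. For $\pi\in\{0,1\}$, let $G_\pi$ contain those whose number has parity $\pi$. Then each block of $G_\pi$ forms a group with the next block, if there is one. For $a\in\Lambda$, let $X_{\pi,a}$ contain the children of blocks of $N\cap G_\pi$ at which $f'$ has the letter $a$. Let $Y_{\pi,a}$ contain the children of blocks outside $G_\pi$ at which $f$ has a letter other than $a$. Then $\mathit{Link}_i$ is the conjunction of $\mathit{Apart}_{i-1}(w,G_\pi,X_{\pi,a},Y_{\pi,a})$ over all $\pi$ and $a$. The number of conjuncts is fixed, so the first claim follows from Lemmas 6.1 and 5.3.

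A frame is $1$-correct iff all $1$-blocks have length $n$, which is a simple predicate. For $i\in[1,e-1]$, put $f=d_{i-1}$, and let $N$ contain the $i$-blocks that are not last children. A frame is $(i+1)$-correct iff it is $i$-correct and there is a bit track $f'$ such that:

- in each $(i+1)$-block, the first child $x$ has $f(x)\in0^*$ and the last child $y$ has $f(y)\in1^*$;
- for all $x\in N$, the word $f'(x)$ is the binary successor of $f(x)$, without overflow;
- $\mathit{Link}_i(w,f,f',N)$ holds.

The first two conditions are simple. Since $i$-correctness is one of the conjuncts, we may replace $\mathit{Link}_i$ by its checkable version. The second claim follows by induction. ∎

### 6.2. The lower bounds for the three classes

We call the $e$-blocks *rows* and their children *cells*. An $e$-correct frame has any positive number of rows, each with $t_{e-1}$ cells.

**Proposition 6.3.** *Parts (2) and (3) of Theorem 3.7 hold with $\mathcal K$ in place of $\mathcal V$ and with $e=\mu r$.*

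*Proof.* (2) Let $L$ be in $(e-1)$-EXPSPACE. Fix a deterministic one-tape machine for the complement of $L$ whose configurations on input $z$ fit into $\exp_{e-1}(n)$ cells, where $n$ is polynomial in $|z|$. Write its configurations as words over a fixed alphabet $\Lambda$, and let accepting configurations be their own successors. Let $P_z$ contain the words $(w,f,f')$ such that:

- $w$ is an $e$-correct frame and $\mathit{Link}_e(w,f,f',S_e)$ holds;
- for the first row $x$, the word $f(x)$ is the initial configuration on $z$, padded with blanks;
- for every row $x$, the word $f'(x)$ is the successor configuration of $f(x)$;
- for the last row $x$, the configuration $f'(x)$ is accepting.

The last three conditions are simple, so $P_z$ is $r$-checkable by Lemma 6.2. Moreover, $P_z=\emptyset$ iff $z\in L$. Hence the checker of $P_z$ is a $(\mathcal K,r)$-provable instance if $z\in L$, and an unsafe instance otherwise.

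(3) Consider $e$-correct frames with exactly two rows $x,y$ and an additional bit track $f$. Let $\mathit{Eq}$ contain those with $f(x)=f(y)$, and $\mathit{Neq}$ those with $f(x)\neq f(y)$. Both are $r$-checkable. For $\mathit{Eq}$, use $\mathit{Link}_e(w,f,f,S_e)$. For $\mathit{Neq}$, guess a cell in each row, and require that the two cells satisfy $\mathit{Same}_{e-1}$ and have different letters in $f$.

Modify the checker of $\mathit{Neq}$ so that its initial configurations are those whose work track consists of a fresh letter $\square$. From there, it moves to any formerly initial configuration with the same input. By Lemma 5.1, with $B$ the configurations without $\square$, this costs no round.

Our instance is the product of the two checkers from the proof of Lemma 5.3. It has size $n^{O(1)}$, and it is $(\mathcal K,r)$-provable because $\mathit{Eq}\cap\mathit{Neq}=\emptyset$. Let $\mathcal J$ be an NFA for a safe inductive invariant of this instance. Let $\mathcal F$ be the NFA for the final configurations of the checker of $\mathit{Eq}$.

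For $u\in\{0,1\}^{t_{e-1}}$, let $w_u$ be a correct row whose cells carry $u$ on the track $f$. All words $w_u$ have the same length. Since $w_uw_u\in\mathit{Eq}$, there is a reachable configuration $(w_uw_u,s_u,\square\cdots\square)$ such that $\mathcal F$ accepts its first two tracks. Being reachable, it is accepted by $\mathcal J$. Choose accepting runs of both automata, and record their states between the two rows.

Suppose that $u\neq v$ yield the same pair of states. Crossing the runs shows that $\mathcal J$ accepts some configuration $(w_uw_v,s,\square\cdots\square)$ whose first two tracks are accepted by $\mathcal F$. Since $w_uw_v\in\mathit{Neq}$, moving only the second checker leads from there to an unsafe configuration. This contradicts the choice of $\mathcal J$.

Hence the numbers of states satisfy $|\mathcal J|\cdot|\mathcal F|\geq2^{t_{e-1}}=\exp_e(n)$. Finally, use the parameter $2n$ instead of $n$. Since $\exp_e(2n)\geq\exp_e(n)^2$ and $|\mathcal F|=n^{O(1)}$, we get $|\mathcal J|\geq\exp_e(n)$ for large $n$. ∎

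### 6.3. From the three classes to all interpreters

Let $\mathcal V$ have the set of states $Q$, and put $k_0=|Q|^{|Q|}$. Given a number $L$, the *$i$-th segment* of a word consists of its positions $[(i-1)L+1,\,iL]$.

**Lemma 6.4.** *If $\mathcal V$ is not $k_0$-local, then it is not local, and there are $L\geq1$, $d\geq0$ and $\odot\in\{\wedge,\oplus\}$ with the following property. For all $1\leq i<j\leq\ell$, there are $W\in\Gamma^{L\ell+d}$ and words $a^{st}\in A^{L\ell+d}$, for $s,t\in\{0,1\}$, such that:*

1. *the $i$-th segment of $a^{st}$ depends only on $s$, the $j$-th segment only on $t$, and the other positions on neither;*
2. *$\mathcal V$ accepts $(a^{st},W)$ iff $s\odot t=1$.*

*Proof.* Take two words of some set $\mathit{Rej}(W)$ that agree on $\mathit{Win}_{k_0}(c)$ and whose crossing at $c$ is accepted. They differ on both sides of $c$, since otherwise the crossing would equal one of them. So the three intervals of $\mathit{Win}_{k_0}(c)$ are disjoint and have length $k_0$.

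Read each interval as a word over $A\times\Gamma$. Two of its $k_0+1$ prefixes induce the same map $Q\to Q$. The factor between them can be deleted or repeated without affecting acceptance. We obtain words
$$u\;y_1^{m_1}\;\alpha_s\;y_2^{m_2}\;\beta_t\;y_3^{m_3}\;v\qquad(s,t\in\{0,1\})$$
over $A\times\Gamma$ whose acceptance does not depend on $m_1,m_2,m_3\geq0$. Here $y_1,y_2,y_3$ are nonempty, $\alpha_0$ and $\alpha_1$ have the same $\Gamma$-track, and so do $\beta_0$ and $\beta_1$. The choices $st=00$ and $st=11$ are rejected, while $st=01$ is accepted. Large exponents give a violation of $k$-locality for any $k$.

If $st=10$ is accepted, then acceptance is $s\oplus t$. Otherwise it becomes $s\wedge t$ after exchanging $\alpha_0$ and $\alpha_1$.

Put $d=|u\alpha_0\beta_0v|$. Replacing $y_1,y_2,y_3$ by powers, we may assume that they have a common length $L\geq d$. Choose $m_1=i-1$, $m_2=j-i$ and $m_3=\ell-j+1$. Then $\alpha_s$ lies in the $i$-th segment, $\beta_t$ lies in the $j$-th segment, and the total length is $L\ell+d$. ∎

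In particular, $\mathcal V$ is local iff it is $k_0$-local. The violations of $k_0$-locality, written with tracks for the two words, for $W$ and for $c$, form an effectively regular language. So locality is decidable.

*Proof of Theorem 3.7(2) and (3).* If $\mathcal V$ is not local, take $L,d,\odot$ from Lemma 6.4, and let $\mathcal K=\mathcal P_\odot$. If $\mathcal V$ is local, let $\mathcal K=\mathit{Cl}$. In this case, nontriviality and the pumping lemma give $L\geq1$ and $d\geq0$ such that $\mathcal V$ rejects some word of length $L\ell+d$ for every $\ell$. In both cases, encode $x\in\Sigma^\ell$ by
$$x^\circ=x[1]^L\cdots x[\ell]^L\,\#^d.$$

We verify the hypothesis of Lemma 3.3. A clause on $x$ becomes a clause on $x^\circ$ by reading the first position of each segment. Let $B$ be the complement of this new clause. In the local case, pick a rejected pair $(a,W)$ of the right length and the constant renaming with value $a$. The resulting $\mathcal V$-formula is the new clause.

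In the non-local case, consider $C\vee(p(x[i])\odot q(x[j]))$. We may assume $i<j$, because $\odot$ is commutative. Obtain $B$ from $C$ as above, and take $W$ and $a^{st}$ from Lemma 6.4. By part (1) of that lemma, there is a renaming $h$ such that $h(x^\circ)=a^{st}$ for $s=p(x[i])$ and $t=q(x[j])$. By part (2), the $\mathcal V$-formula given by $B$, $h$ and $W$ is as required.

Now encode the instances of Proposition 6.3. This takes polynomial time, keeps unsafe instances unsafe, and makes $(\mathcal K,r)$-provable instances $(\mathcal V,r)$-provable. This proves (2). For (3), observe that the preimage of the language of an NFA under this encoding is recognized by an NFA with the same set of states. ∎

## 7. How hard is it to do without the lemmas?

We begin with the formulas of [ERW25]. That paper defines its invariant $\mathit{IndInv}_b$ by choosing the inductive formulas separately for each initial configuration. The result is an inductive invariant contained in our $\mathit{Inv}_1$ for $b$-formulas.

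**Corollary 7.1.** *Fix $r\geq1$. Provability with $r$ rounds of $b$-formulas is $(r-1)$-EXPSPACE-complete for $b=1$, and $(2r-1)$-EXPSPACE-complete for every fixed $b\geq2$. Deciding $\mathit{IndInv}_b\cap U=\emptyset$ is EXPSPACE-complete for every fixed $b\geq2$.*

*Proof.* The upper bounds are Proposition 4.2 and [ERW25, Section 4]. Each problem is a sound verifier that subsumes $(\mathcal V_b,r)$, with $r=1$ in the last case. Apply Theorem 3.7(2) and Example 3.6. ∎

Theorem 3.7(3) also shows that eliminating lemmas has no elementary bound: replacing finitely many rounds of clauses by one regular inductive invariant can cost a tower of exponentials of any fixed height.

The number $b$ was proposed in [ERW25] as an indicator of how easily a proof can be understood. In the worst case, $b=2$ already allows instances with no short explanation. A *proof system for safety* is a polynomial-time decidable relation between instances and strings, called proofs, such that only safe instances have proofs.

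**Corollary 7.2.** *In the setting of Theorem 3.7, assume $e\geq2$. For every proof system for safety there are $\varepsilon>0$ and infinitely many $(\mathcal V,r)$-provable instances that have no proof of length at most $\exp_{e-1}(n^\varepsilon)$, where $n$ is the size of the instance.*

*Proof.* By the space hierarchy theorem, some language in $(e-1)$-EXPSPACE cannot be decided in space $\exp_{e-1}(m)$ on inputs of length $m$. Theorem 3.7(2) maps long inputs to instances of size at most $m^c$, for some constant $c$. Suppose that the claim fails for $\varepsilon=1/(2c)$. Then we can decide the language by trying all proofs of length at most $\exp_{e-1}(\lceil\sqrt m\,\rceil)$, treating finitely many instances separately. For large $m$ this takes less space than $\exp_{e-1}(m)$, a contradiction. ∎

The construction also applies to two classes that are not of the form in Definition 3.4. Given $X_1,\dots,X_\ell\subseteq\Sigma$, an *exactly-one formula* says that $x[j]\in X_j$ holds for exactly one $j$. *At-most-one formulas* are defined likewise. Following [CEKW24], an instance is *abstractly safe* for a class if, for all $u\in I$ and $v\in U$ of equal length, some formula of the class is closed under $\leadsto$ and contains $u$ but not $v$.

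**Corollary 7.3.** *Every sound verifier that accepts all instances abstractly safe for exactly-one formulas is EXPSPACE-hard. The same holds for at-most-one formulas.*

*Proof.* Take the reduction of Proposition 6.3 for $\mathcal P_\oplus$ and $r=1$. In a provable instance, every unsafe configuration lies in a set $E=B\cap\{x\mid p(x[i])=q(x[j])\}$ that avoids $I$ and is closed under predecessors. Reverse the transitions, exchange $I$ and $U$, and write every letter twice. This does not affect safety.

On doubled words, $E$ is defined by an exactly-one formula. Count both copies of every letter that violates $B$, the first copy of $x[i]$ if $p(x[i])=1$, and the first copy of $x[j]$ if $q(x[j])=0$. The new transitions only involve doubled words, so this formula is closed under them. Hence provable instances become abstractly safe.

For at-most-one formulas, start from $\mathcal P_\wedge$ and count the first copy of $x[j]$ if $q(x[j])=1$. ∎

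Finally, the dichotomy of Theorem 3.7 does not describe exact provability. For a local interpreter, passing to a stronger method can save an exponential.

**Proposition 7.4.** *There is a nontrivial local interpreter $\mathcal V$ such that $(\mathcal V,1)$-provability is EXPSPACE-complete, although a sound PSPACE verifier subsumes $(\mathcal V,1)$.*

*Proof.* By Proposition 4.2 and Theorem 3.7(1), only hardness remains. We reduce from $(\mathcal V_2,1)$-provability, which is EXPSPACE-hard over a fixed alphabet $\Delta$, for instances in which the empty word is not unsafe.

Write $2$-formulas as words over $\Lambda=2^\Delta\times2^\Delta$. As in Lemma 4.1, an NFA $\mathcal N$ of polynomial size accepts $(w,v)$ iff $w\in U$ and either $v$ is not a lemma of round $1$ or $w$ satisfies $v$. The instance is provable iff

$(*)$ for every nonempty $w$ there is a word $v$ of the same length such that $\mathcal N$ rejects $(w,v)$.

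Put $m=|\Lambda|\geq4$, and fix a surjection $\lambda$ from the two-element subsets of $[1,m]$ onto $\Lambda$. Let $A=[1,m-1]$, let $\Gamma$ be a singleton, and let $\mathcal V$ reject exactly the words $a$ of even length with $a[2j-1]=a[2j]$ for all $j$. This interpreter is nontrivial and $1$-local.

For $\ell\geq1$, $w\in\Delta^\ell$ and $\sigma,\tau\in[0,m]^\ell$, let $\langle w,\sigma,\tau\rangle$ be the word with $(w[j],\sigma[j])$ at position $2j-1$ and $(w[j],\tau[j])$ at position $2j$. In the new instance, this word is initial if $\sigma=\tau=0^\ell$, and unsafe if $\sigma=\tau\in[1,m]^\ell$. It *spells* $v$ if, for all $j$, the letters $\sigma[j]$ and $\tau[j]$ are nonzero and distinct and $\lambda(\{\sigma[j],\tau[j]\})=v[j]$. There are two kinds of transitions, both preserving $w$:

- between any two unsafe configurations;
- from the initial configuration to any configuration spelling a word $v$ such that $\mathcal N$ accepts $(w,v)$.

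Suppose that this instance is $(\mathcal V,1)$-provable, and fix $w$. Some lemma has a complement $E=B\cap h^{-1}(\mathit{Rej}(W))$ that contains an unsafe configuration over $w$. Being closed under predecessors, $E$ contains all of them. So for all $s\in[1,m]$, the box $B$ allows $(w[j],s)$ at positions $2j-1$ and $2j$, and $h_{2j-1}$ and $h_{2j}$ agree on this letter. Since $|A|<m$, for each $j$ two different values of $s$ have the same image. Hence $E$ contains a configuration over $w$ that spells some $v$. As $E$ contains no initial configuration, $\mathcal N$ rejects $(w,v)$. This proves $(*)$.

Conversely, assume $(*)$, and let $\mathcal N$ reject $(w,v)$. Let $B$ contain all $\langle w,\sigma,\tau\rangle$ without zeros. Choose $h_{2j-1}=h_{2j}$ so that exactly one pair of letters $(w[j],s),(w[j],t)$ with $s,t\in[1,m]$ is identified, and so that $\lambda(\{s,t\})=v[j]$. The resulting set $E$ contains all unsafe configurations over $w$ and no initial configuration. Its members spell no word other than $v$, so it is closed under predecessors. Its complement is therefore a lemma, and the new instance is provable. ∎

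## 8. Conclusion

For formulas generated by a nontrivial interpreter, renamings and box hypotheses, we have determined what a fixed number of rounds of lemmas costs any sound verifier. The price is one exponential per round for local interpreters and two for all others. In this setting the two constructions of [ERW25] are optimal in their number of exponentials, both on their own and when iterated.

Box hypotheses play an essential part in our proofs, because they let a lemma speak about one input and one call of a subroutine. Corollary 7.3 treats two classes without them, but we have no classification in general. In particular, we do not know whether a sound PSPACE verifier can subsume the invariants given by a single parity constraint. Another question is which restrictions on the transitions, such as communication between neighbours only, lower the price of a round.
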